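\documentclass[10pt]{IEEEtran}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\grad}{grad}
\newcommand{\Cut}{\mathrm{Cut}}

\title{Fekete points, nearest points, \\ and a short stability proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a formation control law of Montenbruck, Zelazo, and Allg\"ower. Their main theorem states that it asymptotically stabilizes the maximizers of a logarithmic potential on a compact submanifold, provided that the potential is smooth on a superlevel set around the maximizers and has no other critical points there. The region of attraction contains every point of a tubular neighborhood that retracts into this set. We give a short proof with a single strict Lyapunov function. It rests on the monotonicity of the nearest-point map and needs neither a formula for the Jacobian of that map nor an invariance principle. It also avoids an identity in the original proof that fails on curved submanifolds. We then extend the argument across cut loci, where the control becomes a differential inclusion, and illustrate it on the circle.
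\end{abstract}

\section{Introduction}
In formation control, several systems are to spread out over a prescribed shape, each using only its own position and those of its neighbors. Montenbruck, Zelazo, and Allg\"ower \cite{MZA} describe the shape by a compact submanifold and take the maximizers of a logarithmic potential, called \emph{Fekete points}, as the target. Their control is the sum of a normal term, which pulls each system to the submanifold, and a tangential term, which pushes neighbors apart. Their main result \cite[Theorem 1]{MZA} establishes asymptotic stability, with an explicit region of attraction, under a regularity assumption on a superlevel set of the potential.

This paper gives a simpler proof of that result, with the same region of attraction. The idea is that the velocity of a moving point never makes an obtuse angle with the velocity of its nearest point on the submanifold. In closed loop, the scalar product of these two velocities is exactly the rate at which the potential grows.

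Section \ref{sec:setting} recalls the control, shows where the difficulty lies, and discusses earlier work. Section \ref{sec:proof} contains the theorem and its complete proof. The remaining material is supplementary: section \ref{sec:cut} removes the smoothness assumption by passing to a differential inclusion, section \ref{sec:circle} treats the complete graph on the circle, and section \ref{sec:conc} sums up. We do not address the variant on the special Euclidean group \cite[Theorem 2]{MZA}.

\section{Fekete Points and the Retracted Motion}\label{sec:setting}
Let $M\subset\mathbb{R}^{m}$ be a compact, connected, smoothly embedded submanifold of positive dimension and without boundary, and let $d$ be its geodesic distance. Given weights $W_{ij}=W_{ji}\geq 0$, call $i\neq j$ \emph{neighbors} if $W_{ij}>0$. The potential of a configuration $p=(p_{1},\dots,p_{n})\in M^{n}$ is
\begin{equation}
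\phi(p)=\sum_{j>i}W_{ij}\ln d(p_{i},p_{j}), \label{eq:phi}
\end{equation}
where terms of weight zero are omitted. With $r(x)$ denoting the point of $M^{n}$ nearest to $x\in\mathbb{R}^{mn}$, the control of \cite{MZA} is
\begin{equation}
\dot{x}=r(x)-x+\grad\phi(r(x)). \label{eq:ode}
\end{equation}
Its domain is specified in the next section. Throughout, we abbreviate
\[
p=r(x),\qquad v=x-p,\qquad g=\grad\phi(p),
\]
so that \eqref{eq:ode} reads $\dot{x}=g-v$.

Since $g$ is tangent and $v$ is normal, it is natural to expect that the motion splits into $\dot{p}=g$ and $\dot{v}=-v$. This already fails on the circle.

\begin{example}\label{ex:polar}
Let $M$ be the unit circle, or any unit sphere. Then $x_{i}=\|x_{i}\|\,p_{i}$, and the normal and tangential parts of \eqref{eq:ode} are
\begin{equation}
\frac{\mathrm{d}}{\mathrm{d}t}\|x_{i}\|=1-\|x_{i}\|,\qquad \dot{p}_{i}=\frac{g_{i}}{\|x_{i}\|}. \label{eq:polar}
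\end{equation}
In general, therefore, $\dot{p}$ is not even parallel to $g$.
\end{example}

The only earlier proof of the theorem known to us is the one in \cite{MZA}, of which we use the arXiv version; see \cite{CDC} for a precursor of the control. That proof first applies Lyapunov's method and LaSalle's principle to $\dot{p}=g$, then treats $\dot{v}=-v$, and finally intersects the two asymptotically stable sets so obtained. The splitting is derived by identifying the Jacobian $\mathrm{J}_{r}(x)$ with the orthogonal projection $P$ onto the tangent space at $p$. This is correct for $x\in M^{n}$ but, as Example \ref{ex:polar} shows, not in general. The true Jacobian is $(I-L_{v})^{-1}P$, with $L_{v}$ the shape operator \cite[Theorem C]{LS}. One could repair the proof by deriving this formula and showing that $I-L_{v}$ is positive definite throughout the tubular neighborhood. We need neither step.

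Similar vector fields appear in optimization as \emph{landing flows}. Ablin and Peyr\'e \cite{AP} and Gao et al.\ \cite{GVAA} study them on manifolds of orthonormal matrices. Like \cite{MZA}, they obtain convergence to the manifold from the orthogonality of the two terms, and we do the same. Our Lyapunov function is, up to conventions, the penalized objective of Kharitenko et al.\ \cite{KSDHD}. They study its Euclidean gradient flow, whose tangential term is $\mathrm{J}_{r}(x)g$ instead of $g$. The monotonicity of nearest-point maps is classical, cf.\ \cite[Chapter 12]{RW}, and we include its derivation. Our contribution is the observation that this monotonicity can replace the analysis of the retracted motion.

\section{A Short Proof of Asymptotic Stability}\label{sec:proof}
As in \cite{MZA}, fix a tubular neighborhood $U$ of $M^{n}$ of radius $\varepsilon>0$. This means that $(p,v)\mapsto p+v$ is a diffeomorphism onto the open set $U$ from the set of pairs with $p\in M^{n}$, $v$ normal to $M^{n}$ at $p$, and $\|v\|<\varepsilon$. The smooth retraction $r:p+v\mapsto p$ is indeed the nearest-point map. For if $q\in M^{n}$ is nearest to $x\in U$, then $x-q$ is normal at $q$ and shorter than $\varepsilon$, so $q=r(x)$ by injectivity.

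Let $\Delta\subset M^{n}$ consist of the configurations in which two neighbors coincide, and $\Cut\subset M^{n}$ of those in which some $p_{i}$ lies in the cut locus of a neighbor. The potential is smooth on the open set $M^{n}\setminus(\Delta\cup\Cut)$, and \eqref{eq:ode} is defined and smooth on the preimage of this set under $r$. Setting $\mathrm{e}^{\phi}=0$ on $\Delta$ gives a continuous function on $M^{n}$. Hence the superlevel sets of $\phi$ are compact,\footnote{In \cite{MZA}, $\Delta$ and $\Cut$ are written for all pairs $i\neq j$. Pairs of weight zero affect neither \eqref{eq:phi} nor \eqref{eq:ode}, and their coincidences have to be admitted for this compactness, which is used in \cite{MZA} as well.} and $\phi$ attains its maximum $\phi^{\ast}$ on a compact set $X^{\ast}$. We call $\phi$ \emph{regular} at $p$ if $\grad\phi(p)\neq 0$.

\begin{theorem}[{\cite[Theorem 1]{MZA}}]\label{thm:main}
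Let $X=\{\phi\geq c\}$, with $c<\phi^{\ast}$, be disjoint from $\Cut$, and let $\phi$ be regular on $X\setminus X^{\ast}$. Then $X^{\ast}$ is an asymptotically stable set of equilibria of \eqref{eq:ode}, and every solution starting in $r^{-1}(X)$ exists for all $t\geq 0$ and approaches $X^{\ast}$.
\end{theorem}

\begin{proof}
Points of $X^{\ast}$ are equilibria because $g=v=0$ there. We show that
\[
V(x)=\phi^{\ast}-\phi(p)+\tfrac{1}{2}\|v\|^{2},
\]
which is nonnegative and vanishes exactly on $X^{\ast}$, is a strict Lyapunov function.

Add $\|x-r(x)\|^{2}\leq\|x-r(y)\|^{2}$ to the same inequality with $x$ and $y$ exchanged. This gives $(y-x)\cdot(r(y)-r(x))\geq 0$. Putting $y=x+h\dot{x}$, dividing by $h^{2}$, and letting $h\to 0$ yields $\dot{x}\cdot\dot{p}\geq 0$. Now $\dot{x}=g-v$, and $v$ is orthogonal to the tangent vectors $g$ and $\dot{p}$. Therefore
\begin{align}
\tfrac{\mathrm{d}}{\mathrm{d}t}\,\phi(p)&=g\cdot\dot{p}=\dot{x}\cdot\dot{p}\geq 0, \label{eq:tan}\\
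\tfrac{\mathrm{d}}{\mathrm{d}t}\,\tfrac{1}{2}\|v\|^{2}&=v\cdot(\dot{x}-\dot{p})=-\|v\|^{2}. \label{eq:nor}
\end{align}
If $v\neq 0$, this shows $\dot{V}<0$. If $v=0$, then $\dot{x}=g$ is tangent to $M^{n}$, on which $r$ is the identity, so $\dot{p}=g$ and $\dot{V}=-\|g\|^{2}$. Thus $\dot{V}<0$ on $r^{-1}(X)\setminus X^{\ast}$.

The rest is Lyapunov's standard argument. The sets
\[
K=\{x\in U:\ p\in X,\ \|v\|\leq\rho\},\qquad 0<\rho<\varepsilon,
\]
are compact neighborhoods of $X^{\ast}$ and cover $r^{-1}(X)$. By \eqref{eq:tan} and \eqref{eq:nor}, solutions starting in $K$ stay there, and so exist for all $t\geq 0$. The sets $K_{\delta}=\{x\in K:V(x)<\delta\}$, $\delta>0$, are forward invariant neighborhoods of $X^{\ast}$, and by compactness every neighborhood of $X^{\ast}$ contains one of them. This proves stability. On the compact set $K\setminus K_{\delta}$, the continuous function $\dot{V}$ is bounded above by a negative constant. Hence every solution in $K$ enters every $K_{\delta}$, which proves attraction.
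\end{proof}

The two conditions $X\cap\Cut=\emptyset$ and $c<\phi^{\ast}$ are tacit in \cite{MZA}. The first says that \eqref{eq:ode} is defined on $r^{-1}(X)$, and we dispense with it in section \ref{sec:cut}. The second says that $X$ is a neighborhood of $X^{\ast}$ in $M^{n}$; at $c=\phi^{\ast}$ the regularity assumption would be void. It excludes no case in which the conclusion holds. Indeed, critical points of $\phi$ are equilibria, so if $X^{\ast}$ is an asymptotically stable set of equilibria of \eqref{eq:ode}, then Theorem \ref{thm:main} applies for all $c<\phi^{\ast}$ close enough to $\phi^{\ast}$.

Apart from $r$ being a smooth nearest-point map on $U$, the shape of $U$ was used only to construct the sets $K$. Since \eqref{eq:nor} holds for each $v_{i}$ separately, $U$ may equally be a product of tubular neighborhoods of $M$, with each $\|v_{i}\|$ bounded separately in $K$. If $M$ is the unit sphere in $\mathbb{R}^{m}$, we may even take $U=(\mathbb{R}^{m}\setminus\{0\})^{n}$. In that case the compact sets
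\begin{equation}
K=\{x:\ p\in X,\ 1/R\leq\|x_{i}\|\leq R\text{ for all }i\}, \label{eq:shell}
\end{equation}
with $R>1$, are forward invariant by \eqref{eq:polar} and \eqref{eq:tan}, and they cover $r^{-1}(X)$.

\section{Balancing Across Cut Loci}\label{sec:cut}
Fekete points may lie in $\Cut$, for instance when two neighbors on a sphere are antipodal. To cover this case, we let neighbors repel each other along any shortest geodesic. The additional tools are standard: smooth upper supports of the distance, in the spirit of Calabi \cite{Calabi}, and Lyapunov analysis of differential inclusions \cite{Filippov,SP}.

For $p\in M^{n}\setminus\Delta$, choose a shortest geodesic between each pair of neighbors. Let $u_{ij}$ be its unit tangent at $p_{i}$, pointing towards $p_{j}$, and form the vector $g\in T_{p}M^{n}$ with entries
\begin{equation}
g_{i}=-\sum_{j}\frac{W_{ij}}{d(p_{i},p_{j})}\,u_{ij}, \label{eq:gi}
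\end{equation}
where $j$ runs over the neighbors of $i$. Let $G(p)$ be the convex hull of all vectors obtained in this way. We need two properties of $G$.

First, the graph of $G$ over any compact subset of $M^{n}\setminus\Delta$ is compact. This holds for the vectors \eqref{eq:gi} because limits of shortest geodesics are shortest geodesics, and it passes to their convex hulls by Carath\'eodory's theorem.

Second, for each $g\in G(p)$ there is a smooth function $\psi$, defined near $p$ in $M^{n}$, with
\begin{equation}
\psi\geq\phi,\qquad\psi(p)=\phi(p),\qquad\grad\psi(p)=g. \label{eq:support}
\end{equation}
By taking convex combinations, it suffices to treat \eqref{eq:gi}. Let $\gamma:[0,1]\to M$ be the chosen geodesic from $p_{i}$ to $p_{j}$. For $q$ near $p$, retract the curve $\gamma(s)+(1-s)(q_{i}-p_{i})+s(q_{j}-p_{j})$ onto $M$ and call the resulting length $\ell_{ij}(q)$. Then $\ell_{ij}$ is smooth and $\ell_{ij}(q)\geq d(q_{i},q_{j})$, with equality at $q=p$. By the first variation formula, its gradients at $p$ with respect to $q_{i}$ and $q_{j}$ are $-u_{ij}$ and $-u_{ji}$. So $\psi=\sum_{j>i}W_{ij}\ln\ell_{ij}$ satisfies \eqref{eq:support}.

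It follows from \eqref{eq:support} that $G(p)=\{\grad\phi(p)\}$ wherever $\phi$ is differentiable. The inclusion
\begin{equation}
\dot{x}\in r(x)-x+G(r(x)) \label{eq:incl}
\end{equation}
thus extends \eqref{eq:ode} to $r^{-1}(M^{n}\setminus\Delta)$. Its solutions are the locally absolutely continuous curves that satisfy it almost everywhere. By the first property, its right-hand side is upper semicontinuous with nonempty, compact, convex values. For such an inclusion on an open set, a solution starts at every point, and every solution can be continued for as long as it remains in a compact subset \cite[\S 7]{Filippov}.

\begin{theorem}\label{thm:cut}
Let $X=\{\phi\geq c\}$, with $c<\phi^{\ast}$, and suppose that $0\notin G(p)$ for all $p\in X\setminus X^{\ast}$. Then $X^{\ast}$ is asymptotically stable for \eqref{eq:incl}, and solutions starting in $X^{\ast}$ are constant. Every maximal solution starting in $r^{-1}(X)$ exists for all $t\geq 0$ and approaches $X^{\ast}$.
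\end{theorem}

\begin{proof}
Along a solution, $\phi(p)$ is locally absolutely continuous, since $\phi\circ r$ is locally Lipschitz. At almost every time, $x$ and $\phi(p)$ are therefore differentiable and $g:=\dot{x}+v$ lies in $G(p)$. Fix such a time and take $\psi$ from \eqref{eq:support}. Then $\psi(p)-\phi(p)$ has a local minimum at this time, whence $\frac{\mathrm{d}}{\mathrm{d}t}\phi(p)=g\cdot\dot{p}$. So \eqref{eq:tan} and \eqref{eq:nor} hold almost everywhere, and
\[
\dot{V}=-(g-v)\cdot\mathrm{J}_{r}(x)(g-v)-\|v\|^{2}.
\]
The right-hand side is continuous in $(x,g)$. By the same two cases as before, it is negative on the compact set of pairs with $x\in K\setminus K_{\delta}$ and $g\in G(r(x))$. The last paragraph of the proof of Theorem \ref{thm:main} now gives stability and attraction. Finally, a solution starting in $X^{\ast}$ has $V=0$ throughout. Hence $v=0$ and $\|\dot{x}\|^{2}=\|g\|^{2}=-\dot{V}=0$ almost everywhere.
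\end{proof}

On the unit sphere, the radial equation in \eqref{eq:polar} also holds for \eqref{eq:incl}. We may thus again use the sets \eqref{eq:shell} and admit arbitrary nonzero positions.

\section{Tutorial Example: \\ The Complete Graph on the Circle}\label{sec:circle}
Both theorems assume the absence of further critical points. In the following case, this can be checked by hand for all levels at once.

\begin{example}
Let $M$ be the unit circle, $n\geq 3$, and $W_{ij}=1$ for all $i\neq j$. Number the points of $p\in M^{n}\setminus\Delta$ in cyclic order, and let $\beta_{1},\dots,\beta_{n}>0$ be the gaps between consecutive points, which sum to $2\pi$. Then
\[
\phi(p)=\sum_{j>i}f(\beta_{i}+\dots+\beta_{j-1}),
\]
where $f(s)=\min\{\ln s,\ln(2\pi-s)\}$. As $f$ is strictly concave, $\phi$ is a strictly concave function of the gaps. It is also invariant under their cyclic shifts, so its unique maximizer has equal gaps. Thus $X^{\ast}$ is the set of regular $n$-gons.

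Now let $p\notin X^{\ast}$ and move its gaps linearly to $2\pi/n$ in unit time. By concavity, $\phi$ initially grows at a rate of at least $\phi^{\ast}-\phi(p)>0$. So does every $\psi$ in \eqref{eq:support}, whence $0\notin G(p)$. Theorem \ref{thm:cut} therefore applies for every $c<\phi^{\ast}$. Using \eqref{eq:shell}, we conclude that every maximal solution of \eqref{eq:incl} whose initial positions are nonzero and lie on distinct rays from the origin approaches the set of regular $n$-gons.

For odd $n$, these polygons contain no antipodal pair, and Theorem \ref{thm:main} applies for $c$ close to $\phi^{\ast}$. For even $n$, they lie in $\Cut$, across which the control is discontinuous. This includes the case $n=6$, for which numerical oscillations are reported in \cite[Example 5]{MZA}.
\end{example}

\section{Conclusion}\label{sec:conc}
We reduced the stability theorem of Montenbruck, Zelazo, and Allg\"ower to the two relations \eqref{eq:tan} and \eqref{eq:nor}: the potential of the retracted configuration cannot decrease, and the distance to the submanifold decays exponentially. Under the regularity assumption of the theorem, they combine into one strict Lyapunov function on all of $r^{-1}(X)$. Under the corresponding assumption on $G$, the same function works across cut loci.

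\end{document}
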